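# Near-Minimax Stochastic Programming using Cost-Aware Half-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many samples are needed to solve and to certify a stochastic program. The result covers every bounded cost on $d$ scenarios and every convex set of candidate distributions. The answer is a quantity that involves no samples: the regret of a decision maker who knows the distribution, but whose randomized decision may move at most $k$ times as far in relative entropy as the distribution does. By data processing, this is a lower bound for $k$ samples. We prove a converse: $2ks$ samples achieve it within a factor $s+1$ and an additive $1/k$, where $s=O(1+\log k+\log\log d)$. The construction repeatedly enlarges relative entropy balls to cost-aware half-spaces. It yields a direction for which cost-aware distributionally robust optimization is nearly optimal among all valid certificates. We also give a covering form of the result and show that the dependence on $d$ is essentially unavoidable.

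## I. Introduction

This paper concerns the stochastic program

$$\operatorname*{minimize}_{x\in X}\ \mathbb E[\ell(x,\xi)],\tag{1}$$

in which the cost $\ell$ is known and the law of $\xi$ is seen only through independent samples. The user wants a good decision, together with a high-confidence upper bound on its expected cost.

Distributionally robust optimization (DRO) supplies both by optimizing against a confidence set. For a fixed problem and a growing sample, relative entropy balls and variance penalties are optimal in precise senses [3], [4]. At a given sample size, however, a ball must also control errors that are irrelevant to the cost. Schuurmans and Patrinos [1] therefore replace it by a half-space, whose normal is the cost vector of a trial decision and whose offset is calibrated on held-out data. Their method, cost-aware DRO, has since been extended to continuous distributions [2]. Other cost-dependent sets appear in [5], [6].

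Calibrating the offset is a scalar problem, so the statistical difficulty moves to the choice of the normal. In [1] it comes from sample average approximation (SAA), which can fail on problems that are easy to learn [7]. This leaves a basic question. For a given cost, how good can the normal, or any data-driven decision, possibly be?

Sharp answers exist for particular costs, such as the newsvendor [8] and linear objectives [9]. For general costs, learnability is equivalent to the existence of a stable rule that nearly minimizes the empirical cost [7], but this equivalence loses polynomial factors. Statistics offers sharp geometric answers at two extremes. Local metric entropy determines the rate when the loss is the statistical distance itself [10]–[13]. A modulus of continuity determines it for one linear functional on a convex model [14], [15].

The closest general results concern convex models in the wider setting of interactive decision making [16], [17]. Roughly, they place the sample complexity between the maximum and the product of two quantities. One describes a single decision on a small ball, and the other counts the decisions needed for the whole model. The gap between these bounds can be quadratic.

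We close this gap for stochastic programs by using all the intermediate scales. The main tool is the geometric observation behind [1]: a ball can be enlarged to a half-space without increasing a worst-case cost. We apply it to the cost of replacing a decision by a simpler one, and we repeat the replacement until no information is left to learn.

*Contributions.* (i) We characterize the minimax regret of every bounded stochastic program over every convex model, up to logarithmic factors in which the number of scenarios enters only through $\log\log d$. (ii) We deduce that one half-space with a suitably learned normal gives nearly optimal certificates. (iii) We express the characterization through coverings of relative entropy balls, which extends the theory of [14] from one linear functional to arbitrarily many. (iv) We show that the factor lost in the regret is necessary.

*Notation.* Write $[d]=\{1,\dots,d\}$, with $d\ge2$, and $\Delta_d$ for the probability simplex. Logarithms are natural unless a base is shown, and $e^g$ is taken coordinatewise. Relative entropy is denoted by $\mathrm{KL}$, and
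$$B(q,r)=\{p\in\Delta_d:\mathrm{KL}(p\|q)\le r\}.$$
The standard facts (F1)–(F5) are stated in Appendix A.

## II. Problem Statement

As in [1], let $\xi$ take values in $[d]$, and put
$$L(x)=(\ell(x,i))_{i\in[d]},\qquad V(x,p)=\langle p,L(x)\rangle,\qquad V^\star(p)=\min_{x\in X}V(x,p).$$
The *regret* of $x$ is $\operatorname{reg}(x,p)=V(x,p)-V^\star(p)$. The following assumption is in force throughout.

**Assumption 1 (Problem class).** (i) $X$ is a compact metric space, and $L:X\to[0,1]^d$ is continuous. (ii) The true distribution lies in a known, nonempty, closed, convex set $\mathcal P\subseteq\Delta_d$.

The choice $\mathcal P=\Delta_d$ is the distribution-free setting of [1]. Smaller sets express knowledge of moments, marginals or shape. The cost need not be convex.

Let $\Sigma$ be the set of finitely supported distributions on $X$, and extend $V$ and $\operatorname{reg}$ to $\Sigma$ by averaging. A *rule* maps a sample in $[d]^m$ to an element of $\Sigma$, from which the decision $\hat x$ is drawn. By Carathéodory's theorem, finite support entails no loss. If $X$ and the costs are convex, the draw can be replaced by its mean. The minimax regret is

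$$R(m)=\inf_{\text{rules}}\ \sup_{p\in\mathcal P}\ \mathbb E_p\operatorname{reg}(\hat x,p).$$

A data-driven pair $(\hat x,\hat V)$ is a *valid certificate* if

$$\mathbb P_p[V(\hat x,p)\le\hat V]\ge1-\beta\qquad\text{for all }p\in\mathcal P.\tag{2}$$

Let $G_\beta(m)$ be the infimum of $\sup_{p\in\mathcal P}\mathbb E_p(\hat V-V^\star(p))_+$ over valid certificates based on $m$ samples. This is the least conservatism that any method can guarantee.

Our goal is to express $R$ and $G_\beta$ through the following quantity.

**Definition 1 (Information-constrained regret).** For $k>0$, let

$$Q(k)=\sup_{q\in\Delta_d}\ \inf_{\rho\in\Sigma}\ \sup_{p\in\mathcal P}\ \inf_{\sigma\in\Sigma}\big\{\operatorname{reg}(\sigma,p):\ \mathrm{KL}(\sigma\|\rho)\le k\,\mathrm{KL}(p\|q)\big\}.\tag{3}$$

The constraint is void when $\mathrm{KL}(p\|q)=\infty$.

In words, a planner announces a randomized decision $\rho$ for a nominal distribution $q$. The planner is then told the true distribution $p$, and may revise the plan in proportion to the divergence of $p$ from $q$. Clearly $Q$ is nonincreasing.

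## III. Learning the Direction

This section builds a rule from the plans in (3). Algorithm 1 collects the steps.

### A. Motivation

The ambiguity set of [1] is

$$\mathcal A=\{p\in\Delta_d:\langle p,v\rangle\le\alpha\},\qquad v=L(\bar x),\tag{4}$$

where $\bar x$ is an SAA solution. The next example, in the spirit of [7], shows that this choice of $\bar x$ can be far from optimal.

**Example 1.** Let $d$ be even. Put $a_i=0$ for $i\le d/2$ and $a_i=1$ otherwise. For $x=(c,z)\in[0,1]\times[0,1]^d$, consider the convex cost $\ell(x,i)=\max\{|c-a_i|,z_i\}$. Setting $z=0$ and choosing $c$ by majority gives regret $O(m^{-1/2})$, whatever $d$ is.

Now let $p$ be uniform on $[d/2]$, so that $V^\star(p)=0$. SAA may return $c=0$, with $z_i=0$ on the observed scenarios and $z_i=1$ elsewhere. If $m\le d/4$, then $\langle p,v\rangle\ge1/2$. Whenever $\mathcal A$ contains $p$, it therefore also contains the equal mixture of an observed scenario and scenario $d$. The DRO value is then at least $1/2$.

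To do better, fix an integer $k\ge1$ and a number $\epsilon>Q(k)$. For each $q$, choose a plan $\rho_q$ whose value in (3) is below $\epsilon$. For a *price* $\gamma>0$, define

$$V_\gamma(\rho,p)=\min_{\sigma\in\Sigma}\{V(\sigma,p)+\gamma\,\mathrm{KL}(\sigma\|\rho)\}=-\gamma\log\sum_x\rho(x)e^{-V(x,p)/\gamma}.\tag{5}$$

The equality is (F1). This is the cost of the plan $\rho$ if revisions can be bought at price $\gamma$. It is continuous and concave in $p$. By the choice of $\rho_q$,

$$V_\gamma(\rho_q,p)\le V^\star(p)+\epsilon+\gamma k\,\mathrm{KL}(p\|q)\qquad(p\in\mathcal P).\tag{6}$$

At a very low price, (6) shows that the plan for the uniform distribution is already good. At a high price, $V_\gamma(\rho,p)$ is close to the actual cost $V(\rho,p)$. We will use data to raise the price in stages, while keeping the value of the current plan nearly unchanged.

Fix an integer $\lambda\ge2$. Each stage will use $n=\lambda k$ samples and multiply the price by $\lambda$.

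### B. From balls to half-spaces

Inequality (6) is useful on a small ball around $q$, but we have far too few samples to locate $p$ in such a ball. The remedy is to compare $\rho_q$ with one decision at a time.

**Proposition 1 (Cost-aware half-spaces).** Let $q\in\Delta_d$ have positive entries, let $x\in X$, and let $\gamma,\eta>0$. There is $g_{q,x}\in\mathbb R^d$ such that $\langle q,e^{g_{q,x}}\rangle=1$ and

$$V_{\lambda\gamma}(\rho_q,p)\le V(x,p)+\epsilon+\gamma n\big(\langle p,g_{q,x}\rangle+\eta\big)\qquad(p\in\mathcal P).\tag{7}$$

*Proof.* Set
$$\psi(p)=\frac{V_{\lambda\gamma}(\rho_q,p)-V(x,p)-\epsilon}{\gamma n}.$$
This function is continuous, and it is concave because $V(x,\cdot)$ is linear. By (6) and $V^\star\le V(x,\cdot)$, we have $\psi(p)\le\mathrm{KL}(p\|q)$ on $\mathcal P$. Since $\mathcal P$ is compact and convex, (F4) and (F1) give

$$\sup_{g\in\mathbb R^d}\min_{p\in\mathcal P}\big\{\langle p,g\rangle-\log\langle q,e^g\rangle-\psi(p)\big\}=\min_{p\in\mathcal P}\big\{\mathrm{KL}(p\|q)-\psi(p)\big\}\ge0.$$

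Choose $g$ within $\eta$ of the supremum, and subtract $\log\langle q,e^g\rangle$ from each coordinate. ∎

By (F1), the half-space $\{p:\langle p,g_{q,x}\rangle\le r\}$ contains $B(q,r)$. Thus the comparison with $x$ that (6) gives on the ball holds, up to the slack $\eta$, on the entire half-space within $\mathcal P$. Membership in the half-space depends on a single expectation.

### C. Selection of the center

Choose a finite set $\mathcal G\subset\Delta_d$ of positive vectors such that every $p\in\Delta_d$ satisfies $p\le(1+\eta)q$ for some $q\in\mathcal G$. Such a set exists by compactness: as $q$ ranges over the positive probability vectors, the open sets $\{p:p<(1+\eta)q\}$ cover $\Delta_d$.

The center $q$ is drawn so that the constraints from Proposition 1 cannot be violated systematically. This is a finite version of defensive forecasting [18].

**Proposition 2 (Neutral center).** Suppose that $F_q\in\mathbb R^d_+$ and $\langle q,F_q\rangle=1$ for every $q\in\mathcal G$. There is a distribution $\mu$ on $\mathcal G$ with

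$$\sum_{q\in\mathcal G}\mu(q)F_q(i)\le1+\eta\qquad(i\in[d]).\tag{8}$$

*Proof.* For each $p\in\Delta_d$, a point $q\in\mathcal G$ with $p\le(1+\eta)q$ satisfies $\langle p,F_q\rangle\le1+\eta$. Apply the minimax theorem. ∎

### D. The resulting method

**Algorithm 1 (Cost-aware DRO with a learned direction).**

*Input:* $\lambda ks$ training samples, $m'$ calibration samples, and parameters $\epsilon>Q(k)$, $\eta>0$, $\beta\in(0,1)$.

1. Set $\rho\leftarrow\rho_u$, where $u$ is uniform on $[d]$, and $\gamma\leftarrow\gamma_0:=(8\lambda^sk\log d)^{-1/2}$.
2. Repeat the following stage $s$ times, each time with fresh samples $\xi_1,\dots,\xi_n$.
   - Obtain $g_{q,x}$ from Proposition 1 at the current price, for $q\in\mathcal G$ and $x$ in the support of $\rho$.
   - For $t=1,\dots,n$, form the probability weights
     $$w_t(x)\propto\rho(x)\exp\Big(\sum_{j<t}g_{q_j,x}(\xi_j)\Big).$$
     Apply Proposition 2 to $F_q=\sum_xw_t(x)e^{g_{q,x}}$, and draw $q_t$ from the resulting distribution.
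   - Draw $T$ uniformly from $[n]$. Set $\rho\leftarrow\rho_{q_T}$ and $\gamma\leftarrow\lambda\gamma$.
3. Draw $\bar x\sim\rho$ and set $v=L(\bar x)$.
4. Let $\hat p$ be the empirical distribution of the calibration samples, and set $\alpha=\langle\hat p,v\rangle+\sqrt{\log(1/\beta)/(2m')}$.
5. Return a minimizer $\hat x$ and the value $\hat V$ of $\min_{x\in X}\max_{p\in\mathcal A}V(x,p)$, with $\mathcal A$ as in (4).

Steps 4 and 5 are those of [1]. Exponential weights with scores obtained from a minimax argument appear in [16], [19], and compressed decisions are used as learning targets in [20]. The new element is that a stage returns another plan, at a higher price, so that stages can be composed.

## IV. Theoretical Properties

We first bound the regret and then turn to certificates. Afterwards we derive the covering form and examine sharpness. The analysis rests on the following estimate, in which $d$ does not appear.

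**Lemma 1 (One stage).** Let a stage start from $(\rho,\gamma)$ and return the plan $\rho'$. If the samples have law $p\in\mathcal P$, then

$$\mathbb E\,V_{\lambda\gamma}(\rho',p)\le V_\gamma(\rho,p)+\epsilon+2\gamma n\eta.$$

*Proof.* Define
$$S_t(x)=\sum_{j\le t}g_{q_j,x}(\xi_j),\qquad W_t=\sum_x\rho(x)e^{S_t(x)},\qquad W_0=1.$$
Then $W_t/W_{t-1}=\sum_xw_t(x)e^{g_{q_t,x}(\xi_t)}$. Given the past, $q_t$ and $\xi_t$ are independent. By (8), this ratio has conditional mean at most $1+\eta$. Jensen's inequality gives $\mathbb E\log W_n\le n\eta$.

Let $\sigma$ attain the minimum defining $V_\gamma(\rho,p)$. It does not depend on the samples of this stage. By (F1),
$$\sum_x\sigma(x)S_n(x)\le\mathrm{KL}(\sigma\|\rho)+\log W_n.$$
Taking expectations, and using the independence of $\xi_t$ and $q_t$, we obtain

$$\sum_{t=1}^n\mathbb E\sum_x\sigma(x)\langle p,g_{q_t,x}\rangle\le\mathrm{KL}(\sigma\|\rho)+n\eta.\tag{9}$$

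Now apply (7) with $q=q_t$, and average over $x\sim\sigma$ and $t\in[n]$. Together with (9), this yields
$$\frac1n\sum_{t=1}^n\mathbb E\,V_{\lambda\gamma}(\rho_{q_t},p)\le V(\sigma,p)+\epsilon+\gamma\,\mathrm{KL}(\sigma\|\rho)+2\gamma n\eta.$$
The left side equals $\mathbb E\,V_{\lambda\gamma}(\rho',p)$. ∎

**Theorem 1 (Sample complexity).** For all integers $m,k,s\ge1$ and $\lambda\ge2$, we have $Q(m)\le R(m)$ and

$$R(\lambda ks)\le(s+1)\,Q(k)+\sqrt{\frac{k\log d}{2\lambda^s}}.\tag{10}$$

The decision $\bar x$ of Algorithm 1 satisfies this regret bound up to an error that vanishes as $\epsilon\downarrow Q(k)$ and $\eta\downarrow0$. In particular, for $s=\lceil\log_2(2k^3\log d)\rceil$,

$$Q(2ks)\le R(2ks)\le(s+1)\,Q(k)+\frac1k.\tag{11}$$

*Proof.* For the lower bound, fix a rule. Let $\sigma_q\in\Sigma$ be the law of its output when the sample is drawn from $q\in\Delta_d$. Data processing gives
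$$\mathrm{KL}(\sigma_p\|\sigma_q)\le\mathrm{KL}(p^{\otimes m}\|q^{\otimes m})=m\,\mathrm{KL}(p\|q).$$
Hence $\rho=\sigma_q$ and $\sigma=\sigma_p$ are feasible in (3), and $Q(m)\le R(m)$.

For the upper bound, fix $p\in\mathcal P$. Since $\mathrm{KL}(p\|u)\le\log d$, inequality (6) gives
$$V_{\gamma_0}(\rho_u,p)\le V^\star(p)+\epsilon+\gamma_0k\log d.$$
Apply Lemma 1 to each stage, conditionally on the earlier ones. The final plan $\rho$ and the final price $\gamma_s=\lambda^s\gamma_0$ satisfy
$$\mathbb E\,V_{\gamma_s}(\rho,p)\le V^\star(p)+(s+1)\epsilon+\gamma_0k\log d+2\gamma_sn\eta.$$
By (5) and (F2), $V(\rho,p)\le V_{\gamma_s}(\rho,p)+1/(8\gamma_s)$. The choice of $\gamma_0$ makes both $\gamma_0k\log d$ and $1/(8\gamma_s)$ equal to $\sqrt{k\log d/(8\lambda^s)}$. Letting $\epsilon\downarrow Q(k)$ and $\eta\downarrow0$ proves (10). Taking $\lambda=2$ gives (11). ∎

The lower bound is the usual argument behind Fano's method. The content of the theorem is that, for a convex model, this argument is always nearly tight.

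We now show that the same quantity governs certificates.

**Theorem 2 (Nearly optimal certificates).** The output of Algorithm 1 satisfies (2). Up to the vanishing error of Theorem 1, it also satisfies

$$\sup_{p\in\mathcal P}\mathbb E_p(\hat V-V^\star(p))_+\le(s+1)Q(k)+\sqrt{\frac{k\log d}{2\lambda^s}}+\frac{1+\sqrt{2\log(1/\beta)}}{2\sqrt{m'}}.$$

Conversely, for $\beta\le1/4$ and $t=\lceil\log_2(2m)\rceil$,

$$G_\beta(m)\ge\tfrac14\big(Q(2tm)-m^{-1/2}\big).$$

*Proof.* The calibration sample is independent of $v$. By Hoeffding's inequality, $p\in\mathcal A$ with probability at least $1-\beta$, which implies (2). The set $\mathcal A$ contains $\hat p$, and using $\bar x$ in step 5 shows that $\hat V\le\alpha$. Therefore
$$(\hat V-V^\star(p))_+\le\operatorname{reg}(\bar x,p)+|\langle\hat p-p,v\rangle|+\sqrt{\log(1/\beta)/(2m')}.$$
The middle term has mean at most $1/(2\sqrt{m'})$, and Theorem 1 bounds the first.

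For the converse, take a valid certificate whose worst-case mean excess is below some number $G$. By (2) and Markov's inequality, its decision has regret at most $4G$ with probability at least $1/2$. Run it on $t$ independent samples. The best of the $t$ decisions has expected regret at most $4G+2^{-t}$.

Select the decision with the least empirical cost on $tm$ further samples. By (F2), this adds at most $\sqrt{\log t/(2tm)}\le1/(2\sqrt m)$ to the expected regret. Thus $Q(2tm)\le R(2tm)\le4G+m^{-1/2}$. ∎

The quantity $Q$ has a geometric counterpart, related to finite adaptability [21]. A *menu of size $N$* is a random $N$-tuple $M$ of decisions with a finitely supported law. Define

$$\varepsilon_N(r)=\sup_{q\in\Delta_d}\ \inf_M\ \sup_{p\in\mathcal P\cap B(q,r)}\ \mathbb E\min_{x\in M}\operatorname{reg}(x,p),\qquad C(k)=\sup_{N\ge1}\varepsilon_N\Big(\frac{\log(2N)}k\Big).$$

A supremum over the empty set is zero here. The next theorem, combined with Theorem 1, says that up to logarithmic factors, **$k$ samples suffice exactly when every ball of radius $r$ can be served by a menu of about $e^{kr}$ decisions.**

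**Theorem 3 (Covering form).** For all integers $k,m\ge1$ and $t\ge2$:

1. $Q((t+2)k)\le C(k)+2^{-t}$.
2. If $k\ge10\,m\log(8t)$, then $C(k)\le tR(m)+2^{-t}$.

*Proof.* *Part 1.* Fix $q$ and $\epsilon>C(k)$. Put $r_j=(j+1)(\log2)/k$ for $j\ge0$. Choose a menu $M_j$ of size $2^j$ with regret at most $\epsilon$ on $\mathcal P\cap B(q,r_j)$. Finitely many $j$ suffice, because the finite values of $\mathrm{KL}(\cdot\|q)$ are bounded.

Let $\nu_j$ be the law of a uniformly chosen entry of $M_j$. Let $\rho$ be the mixture that gives weight $2^{-t-j}$ to $\nu_j$ for $j\ge1$, and the remaining weight to $\nu_0$.

Take $p\in\mathcal P$. If $\mathrm{KL}(p\|q)\le r_0$, then $\sigma=\rho$ has regret at most $\epsilon+2^{-t}$. If $r_{j-1}<\mathrm{KL}(p\|q)\le r_j$ with $j\ge1$, let $\sigma$ be the law of a best entry of $M_j$ for $p$. Its regret is at most $\epsilon$, and $\sigma\le2^j\nu_j\le2^{t+2j}\rho$. Hence
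$$\mathrm{KL}(\sigma\|\rho)\le(t+2)j\log2\le(t+2)k\,\mathrm{KL}(p\|q).$$
If the divergence is infinite, any optimal decision is feasible.

*Part 2.* Fix $N$ and $q$, and put $r=\log(2N)/k$. If $mr\le1/8$, then Lemma 2 in the appendix gives $\varepsilon_N(r)\le\varepsilon_1(r)\le tR(m)+2^{-t}$.

Suppose that $mr>1/8$. Here we use a change of measure, as in [17]. Take a rule with worst-case regret at most $R'$, where $R'>R(m)$. Let $M$ consist of its outputs on $N$ independent samples from $q^{\otimes m}$.

Fix $p\in\mathcal P\cap B(q,r)$. Under $p^{\otimes m}$, the event $\operatorname{reg}(\hat x,p)\le2R'$ has probability at least $1/2$. By (F3), its probability $b$ under $q^{\otimes m}$ is at least $e^{-2mr}/4$. Since $N=e^{kr}/2$ and $k-2m\ge8m\log(8t)$,
$$Nb\ge\tfrac18e^{(k-2m)r}\ge t.$$
The best entry of $M$ therefore has expected regret at most $2R'+e^{-t}$. Let $R'\downarrow R(m)$. ∎

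It remains to ask whether the factor $s+1$ in (10) is an artifact of the construction.

**Theorem 4 (Sharpness).** For all integers $J\ge2$ and $m\ge1$, there is an instance of Assumption 1 with

$$\log d\le2(14Jm^2)^J,\qquad Q(6J^5)\le4/J,\qquad R(m)\ge1/2.$$

The proof is in Appendix B. To compare with (10), take $k=6J^5$, any integer $\lambda\ge k$, $m=\lambda^3$ and $s=9J$. Then $\log d\le2\lambda^{7J}$, so the square root in (10) is at most $1/k$. Moreover $\lambda ks\le m$, which gives
$$R(\lambda ks)\ge\frac12\ge\frac{s}{72}\,Q(k).$$
The right side of (10) is at most $39$, so the bound is attained within a constant factor. With $\lambda=k$, the ratio of $R(\lambda ks)$ to $Q(k)+1/k$ is at least of order $\log\log d/\log\log\log d$.

## V. Illustrative Examples

Our first example compares sampling with other sources of information about $p$.

**Corollary 1 (Comparison of experiments).** Let $(P_p)_{p\in\mathcal P}$ be laws on any measurable space such that
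$$\mathrm{KL}(P_p\|P_{p'})\le k\,\mathrm{KL}(p\|p')\qquad(p,p'\in\mathcal P).$$
Suppose that a decision based on one observation from $P_p$ has worst-case expected regret at most $\epsilon$. Then, with $s$ as in (11), we have $R(2ks)\le(s+1)\epsilon+1/k$.

*Proof.* Round the decision to a finite subset of $X$, changing its cost vector by at most $\delta$ in each coordinate. Let $\sigma_p$ be its law under $P_p$.

Given $q$, let $p_0$ minimize $\mathrm{KL}(\cdot\|q)$ over $\mathcal P$. If the minimum is infinite, then $q$ contributes nothing to (3). Otherwise, data processing and (F5) give
$$\mathrm{KL}(\sigma_p\|\sigma_{p_0})\le k\,\mathrm{KL}(p\|p_0)\le k\,\mathrm{KL}(p\|q).$$
Thus $Q(k)\le\epsilon+\delta$ for every $\delta>0$. Apply (11). ∎

For instance, consider the white noise observation $\sqrt{2k}\sqrt p+Z$, with $Z$ standard normal in $\mathbb R^d$. Its divergence is $k\|\sqrt p-\sqrt{p'}\|_2^2\le k\,\mathrm{KL}(p\|p')$. Every regret bound proved in this Gaussian model therefore transfers to sampling, with the losses in (11). No smoothness is needed, in contrast with the stronger notion of asymptotic equivalence in [22].

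Our second example is the estimation of many linear functionals. Let $X$ be the Euclidean ball of radius $1/2$ in any dimension, let $\phi:[d]\to X$, and take $\ell(x,i)=\|x-\phi(i)\|^2$. Then $\operatorname{reg}(x,p)=\|x-\mathbb E_p\phi\|^2$, so $R$ is the minimax mean squared error. Write $e_N(A)$ for the least radius with which $N$ balls cover $A$, and set

$$D(k)=\sup_{N\ge1,\ q\in\Delta_d}e_N\Big(\big\{\mathbb E_p\phi:\ p\in\mathcal P\cap B(q,\log(2N)/k)\big\}\Big)^2.$$

**Corollary 2 (Vectors of linear functionals).** We have $D(2k)/8\le C(k)\le D(k)$. Hence $D$ determines the minimax mean squared error over every convex model, up to the losses in Theorems 1 and 3.

*Proof.* The centers of a cover, projected onto $X$, form a menu. This proves the upper bound.

For the lower bound, let $A$ be one of the sets defining $D(2k)$, with index $N'$, and let $0<\delta<e_{N'}(A)$. Greedy selection gives $N'+1$ points of $A$ at mutual distances greater than $\delta$. Put $N=\lceil N'/2\rceil$. Any $N$ decisions leave at least half of these points at distance greater than $\delta/2$. So every menu of size $N$ has expected regret at least $\delta^2/8$ at one of the points. Finally, $\log(2N')/(2k)\le\log(2N)/k$. ∎

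The term $N=1$ plays the role of the modulus of continuity in [14]. The other terms account for the dimension.

**Remark 1 (Continuous uncertainty).** Let $\xi\in[0,1]^{n_\xi}$ have an arbitrary law, and let $\ell(x,\cdot)$ be 1-Lipschitz in the maximum norm. Rounding $\xi$ to a grid of spacing $1/k$ changes the minimax regret by at most $2/k$. For the rounded problem, (11) holds with $s=O(1+\log k+\log n_\xi)$. The dimension of the uncertainty thus enters the comparison only logarithmically.

**Remark 2 (Indirect observations).** Suppose that $\xi$ is seen through a known channel $K$, and let $d$ count its outputs. Replace $p$ by $Kp$ in the divergences, in the sampling laws and in the pairing with $g_{q,x}$. Since $K$ is linear, the proofs of Theorems 1 and 3 are unchanged.

**Remark 3 (Convexity is needed).** In the setting of Remark 2, let $\mathbb F$ be a binary field with $2m\le|\mathbb F|\le4m$. We observe $(a,f(a))$, where $a$ is uniform and $f$ is an unknown polynomial of degree at most $m$. The task is to guess a fixed binary digit of its coefficient of degree $m$.

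For a uniform $f$, this digit is independent of $m$ observations, so $R(m)=1/2$. On the other hand, distinct polynomials give observation laws at total variation distance at least $1/2$. By (F3), a ball of radius $(\log2)/6$ contains at most one of them. As there are only two decisions, $C(6)=0$. Part 1 of Theorem 3 does not use convexity, so (10) fails for this nonconvex model when $m$ is large.

## VI. Conclusion and Future Work

Over a convex model, data processing is the only obstacle to solving a stochastic program from samples, up to logarithmic factors. The sample complexity can therefore be read from the number of decisions needed on relative entropy balls. Cost-aware half-spaces serve both to learn a nearly optimal decision and to certify it.

The result is statistical. Algorithm 1 uses the plans in (3) and a grid of the simplex, and we make no claim of computational efficiency. Theorem 4 concerns the factor in the regret and uses a restricted model. We do not know whether the factor in the sample size can be reduced, or whether the dependence on $d$ improves when $\mathcal P=\Delta_d$.

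## References

[1] M. Schuurmans and P. Patrinos, "Distributionally robust optimization using cost-aware ambiguity sets," *IEEE Control Systems Letters*, vol. 7, pp. 1855–1860, 2023.

[2] M. Schuurmans and P. Patrinos, "Cost-aware distributionally robust optimization," arXiv:2612.17093, 2026.

[3] B. Van Parys, P. Mohajerin Esfahani, and D. Kuhn, "From data to decisions: Distributionally robust optimization is optimal," *Management Science*, 2021.

[4] A. Bennouna and B. Van Parys, "Learning and decision-making with data: Optimal formulations and phase transitions," arXiv:2109.06911, 2021.

[5] J. Ohnemus, M. Fochesato, R. Zuliani, and J. Lygeros, "Loss-aware distributionally robust optimization via trainable optimal transport ambiguity sets," *ICML*, 2026.

[6] L. Fang, J. Cheng, G. Hanasusanto, and Y. Wang, "Distributionally robust optimization via targeted integral probability metrics for general data processes," arXiv:2607.05731, 2026.

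[7] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *JMLR*, 2010.

[8] O. Besbes and O. Mouchtaki, "How big should your data really be? Data-driven newsvendor: Learning one sample at a time," arXiv:2107.02742, 2021.

[9] H. Yang and M. Yuan, "Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization," arXiv:2611.25007, 2026.

[10] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Annals of Statistics*, 1973.

[11] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1983.

[12] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Annals of Statistics*, 1999.

[13] M. Neykov, "On the minimax rate of the Gaussian sequence model under bounded convex constraints," *IEEE Transactions on Information Theory*, 2023.

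[14] D. Donoho and R. Liu, "Geometrizing rates of convergence, II," *Annals of Statistics*, 1991.

[15] A. Juditsky and A. Nemirovski, "Nonparametric estimation by convex programming," *Annals of Statistics*, 2009.

[16] D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan, "On the complexity of adversarial decision making," *NeurIPS*, 2022.

[17] F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu, "Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability," *NeurIPS*, 2024.

[18] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," *AISTATS*, 2005.

[19] T. Lattimore and A. György, "Mirror descent and the information ratio," *COLT*, 2021.

[20] S. Dong and B. Van Roy, "An information-theoretic analysis for Thompson sampling with many actions," *NeurIPS*, 2018.

[21] D. Bertsimas and C. Caramanis, "Finite adaptability in multistage linear optimization," *IEEE Transactions on Automatic Control*, 2010.

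[22] M. Nussbaum, "Asymptotic equivalence of density estimation and Gaussian white noise," *Annals of Statistics*, 1996.

[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[24] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, 1958.

[25] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Annals of Probability*, 1975.

## Appendix

### A. Technical lemmas

We use the following standard facts. For (F1)–(F3), see [23].

**(F1) Variational formulas.** For probability vectors on a finite set,
$$\log\langle\rho,e^g\rangle=\max_\sigma\{\langle\sigma,g\rangle-\mathrm{KL}(\sigma\|\rho)\},\qquad\mathrm{KL}(\sigma\|\rho)=\sup_g\{\langle\sigma,g\rangle-\log\langle\rho,e^g\rangle\}.$$

**(F2) Hoeffding's lemma.** If $Y\in[0,1]$, then $\log\mathbb Ee^{a(Y-\mathbb EY)}\le a^2/8$ for all real $a$. Consequently, the expected maximum of $t$ centered averages, each of $n$ independent variables in $[0,1]$, is at most $\sqrt{\log t/(2n)}$.

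**(F3) Change of measure.** The total variation distance between $P$ and $P'$ is at most $\sqrt{\mathrm{KL}(P\|P')/2}$. For every event $A$,
$$P(A)\log(1/P'(A))\le\mathrm{KL}(P\|P')+\log2.$$
Using a decision that is optimal for the center of the ball, the first inequality gives $\varepsilon_1(r)\le\sqrt{2r}$.

**(F4) Minimax theorem [24].** Consider a function on a product of two convex sets, one of them compact. If it is continuous and convex in one argument, and continuous and concave in the other, then the infimum over the first and the supremum over the second may be exchanged.

**(F5) Information projection [25].** If $p_0$ minimizes $\mathrm{KL}(\cdot\|q)$ over a convex set and the minimum is finite, then $\mathrm{KL}(p\|q)\ge\mathrm{KL}(p\|p_0)+\mathrm{KL}(p_0\|q)$ for every $p$ in that set.

**Lemma 2 (Small balls).** If $mr\le1/8$, then $\varepsilon_1(r)\le tR(m)+2^{-t}$ for every integer $t\ge1$.

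*Proof.* Fix $q$ such that the convex set $\mathcal B=\mathcal P\cap B(q,r)$ is nonempty. Apply (F4) to the compact set $\operatorname{conv}L(X)$ and the finitely supported priors on $\mathcal B$. It then suffices to show that
$$V^\star(\mathbb Ep_0)-\mathbb EV^\star(p_0)\le tR(m)+2^{-t}$$
for every random $p_0\in\mathcal B$ with finitely many values.

For $j=1,\dots,t$, draw $Z_j\sim p_{j-1}^{\otimes m}$ given the past, and set $p_j=\mathbb E[p_{j-1}\mid Z_j]$. By convexity, $p_j\in\mathcal B$. The Bayes regret for the prior given by the law of $p_{j-1}$ is at most the minimax regret, so

$$\mathbb EV^\star(p_j)-\mathbb EV^\star(p_{j-1})\le R(m).\tag{12}$$

The sequence $p_0,Z_1,\dots,Z_t$ is a Markov chain, and induction gives $\mathbb E[p_0\mid Z_j]=p_j$. Every row of every transition matrix has the form $p^{\otimes m}$ with $p\in\mathcal B$. By (F3), any two such rows are at total variation distance at most $\sqrt{2mr}\le1/2$. Each transition therefore contracts total variation by a factor $1/2$. It follows that the law of $Z_t$ given $p_0$ is within $2^{-t}$ of its marginal law.

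Let $x(Z_t)$ be optimal for $p_t$. Since costs lie in $[0,1]$,
$$\mathbb EV^\star(p_t)=\mathbb EV(x(Z_t),p_0)\ge\mathbb EV(x(Z_t),\mathbb Ep_0)-2^{-t}\ge V^\star(\mathbb Ep_0)-2^{-t}.$$
Summing (12) over $j$ completes the proof. ∎

### B. Proof of Theorem 4

The instance has $J$ components. Each is hard, but they are hard at widely separated radii.

*Construction.* Put $H=14Jm^2$ and $h_j=H^j$. Let $\mathbb F_j$ be the field with $2^{h_j}$ elements. A scenario is a triple $(j,a,b)$ with $j\in[J]$ and $a,b\in\mathbb F_j$. Thus $d\le2\cdot4^{H^J}$ and $\log d\le2H^J$.

Let $\mathcal P$ consist of the distributions that give each pair $(j,a)$ the mass $u_j=2^{-h_j}/J$. A decision is a tuple $(f_1,\dots,f_J)$, where $f_j$ is a polynomial over $\mathbb F_j$ of degree at most $m$. Its cost at $(j,a,b)$ is $0$ if $f_j(a)=b$, and $1$ otherwise.

*The regret.* Draw the polynomials independently and uniformly, and let $p\in\mathcal P$ be supported on their graphs. Then $V^\star(p)=0$. Given $m$ samples, the value of $f_j$ at an unobserved argument is uniform. Any rule therefore predicts a fresh scenario correctly with probability at most $(m+1)2^{-H}\le1/2$. Hence $R(m)\ge1/2$.

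*The menus.* We claim that $C(3J^4)\le3/J$. Part 1 of Theorem 3, with $t=J$, then gives $Q(6J^5)\le3/J+2^{-J}\le4/J$.

Fix $q$ and $N$, and let $r=\log(2N)/(3J^4)$. If $r\le J^{-2}$, then $\varepsilon_N(r)\le\sqrt{2r}\le3/J$ by (F3). So assume that $r>J^{-2}$. Define
$$\theta=e^{-J(r+1)}/J,\qquad\tilde q(j,a,b)=\min\{q(j,a,b),u_j\}.$$
Note that $\log(3/\theta)\le2J(r+1)$. Call a polynomial *heavy* if its graph has $\tilde q$-mass at least $\theta$. Call component $j$ *small* if $h_j\le(r+1)/(2m)$, and *large* if $h_j\ge7Jm(r+1)$. These thresholds have ratio $H$, so at most one component is neither small nor large.

A small component has at most $e^{r+1}$ polynomials in total. In a large component, $h_j\ge m+6J(r+1)$, and so $2^{h_j}\ge5m/\theta^2$. Two distinct graphs share at most $m$ points, whose total $\tilde q$-mass is then at most $\theta^2/5$. If there were $n_0=\lceil2/\theta\rceil\le3/\theta$ heavy graphs, their union would have mass at least
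$$n_0\theta-n_0^2\theta^2/10\ge2-0.9>1.$$
So a large component has fewer than $n_0$ heavy polynomials.

Form a product menu. Use all polynomials in the small components, the heavy polynomials and zero in the large ones, and zero in the remaining component, if there is one. The logarithm of its size is at most
$$2J^2(r+1)\le3J^4r-\log2=\log N.$$

Finally, take $p\in\mathcal P\cap B(q,r)$ and a tuple that is optimal for $p$. Let $A$ be the union of the graphs of its entries that are not heavy, so that $\tilde q(A)\le e^{-J(r+1)}$. Split $A$ into two parts:

- Where $q\ge u_j$, we have $p\le u_j=\tilde q$. This part has $p$-mass at most $e^{-J}\le1/J$.
- Elsewhere $q=\tilde q$. By (F3), this part has $p$-mass at most $(r+\log2)/(J(r+1))\le1/J$.

Replace by zero each entry of the optimal tuple that is unavailable in the menu. This increases the cost by at most $p(A)$, plus the mass $1/J$ of the remaining component. The regret is therefore at most $3/J$, which proves the claim. ∎
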